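# Multiscale Inference from the Periodogram Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the integrated volatility of an Itô process can be estimated from the periodogram of $N$ increments contaminated by microstructure noise. The errors in the two end observations leak into the low frequencies, and they make the multiscale and Whittle estimators inconsistent. We remove the leakage using only the periodogram. The resulting estimator has mean square error $O(N^{-5/16})$ under stochastic volatility and correlated errors. No function of the periodogram improves on this rate, although the full data allow $N^{-1/2}$. For the Brownian process we find the exact asymptotic minimax risk when the noise level varies with $N$. As the noise grows, the efficiency of the periodogram passes from $1$ to $0$ and then recovers to $1/2$.

## I. Introduction

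High-frequency records in finance and the physical sciences are often reduced to their periodogram before a model is fitted. The reduction separates scales, and for a fixed, well-behaved stationary Gaussian model it costs no asymptotic efficiency. For a multiscale process, however, the dynamic range of the spectrum grows with the sample size, and the discarded phases may matter.

A basic example is an Itô process observed with error,
$$
Y_j=X_{j/N}+\varepsilon_j,\quad j=0,\dots,N,\qquad dX_t=\mu_t\,dt+\sigma_t\,dB_t, \tag{1}
$$
whose integrated volatility $V=\int_0^1\sigma_t^2\,dt$ is to be estimated. Sykulski, Olhede and Pavliotis [1] proposed to shrink the periodogram of the increments by a *multiscale ratio*, fitted by the Whittle likelihood, and to sum the result. Every step of their procedure uses only the periodogram. We ask how accurate *any* procedure with this property can be.

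Two lines of earlier work bear on this question. The first concerns estimation from the full data, for which subsampling gives consistency [2]. For constant volatility and Gaussian noise of variance $\eta^2$, the optimal asymptotic variance is $8\eta V^{3/2}N^{-1/2}$ [3]. Time-varying volatility is treated in [4], [5].

The second concerns leakage. Dahlhaus [6] showed that untapered Whittle estimates can be inconsistent when characteristic roots approach the unit circle. The endpoint term in the Fourier transform of a differenced series is well known [7], and a similar term affects realized kernels [8]. Okamoto [9, §1.2], reporting earlier work, notes that unequal endpoint errors make the Fourier estimator of [10] inconsistent.

The usual remedies go back to the data, to taper them [6], average their ends [8], change the basis [9] or extend them by prediction [11]. The debiased Whittle likelihood [12] keeps the periodogram and corrects its mean. All these results concern particular estimators. To our knowledge, neither a consistent estimator nor a sharp lower bound was available for (1) when only the periodogram is given.

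Our approach rests on the following picture. Given $\delta=\varepsilon_N-\varepsilon_0$, the low-frequency Fourier amplitudes have approximately Rice distributions. Their second moments identify $V+\delta^2$, and their fourth moments identify $\delta^4$ to within $N^{-1/4}$. With probability of order $N^{-1/16}$ we have $|\delta|\lesssim N^{-1/16}$, and then leakage of size $N^{-1/8}$ cannot be resolved. This contributes $N^{-1/16}(N^{-1/8})^2=N^{-5/16}$ to the mean square error. Estimation of Rice parameters by moments is classical [13], as are slow rates at points of singular information [14].

Section II gives the law of the periodogram and states Theorems 1–3. Section III treats examples, and Section IV concludes. The theorems are proved in the appendices.

## II. Estimation Methods

We take $N$ even and use two versions of (1).

In the **Itô model**, $\mu$ and $\sigma$ are progressively measurable and $\sup_t\mathrm E(|\mu_t|^r+|\sigma_t|^r)<\infty$ for every $r$. The noise is $\varepsilon_j=\eta\sum_{l=0}^q\theta_l\zeta_{j-l}$ with $\theta_0=1$. The $\zeta_j$ are i.i.d. with mean zero, variance one and all moments finite, and they are independent of the filtration carrying $B,\mu,\sigma$.

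The **Gaussian model** is the special case $X_t=x_0+\sqrt V B_t$, $q=0$, $\zeta_j\sim N(0,1)$.

The noise level $\eta$ may depend on $N$, subject to
$$
h:=\eta/\sqrt N\to0,\qquad Nh\to\infty. \tag{2}
$$
The number of informative frequencies is of order $1/h$.

### A. Fourier Domain Properties

Let $\omega_k=2\pi k/N$ and $\Delta Y_j=Y_j-Y_{j-1}$, and put
$$
F_k=\sum_{j=1}^N\Delta Y_j\,e^{-i\omega_k(j-1/2)},\qquad I_k=|F_k|^2,\qquad k=0,\dots,N-1.
$$
Then $I_k=I_{N-k}$ is $N$ times the periodogram of [1]. We write
$$
c_k=\cos\tfrac{\omega_k}2,\quad \lambda_k=4N\sin^2\tfrac{\omega_k}2,\quad \Theta_k=\sum_{l=0}^q\theta_le^{-il\omega_k},\quad n_k=\eta^2\lambda_k|\Theta_k|^2,\quad s_k=V+n_k.
$$
With $\bar\varepsilon=(\varepsilon_0+\varepsilon_N)/2$, summation by parts gives
$$
F_k=\sum_{j=1}^N\Delta X_je^{-i\omega_k(j-1/2)}+2i\sin\tfrac{\omega_k}2\Big(\bar\varepsilon+\sum_{j=1}^{N-1}\varepsilon_je^{-i\omega_kj}\Big)+c_k\delta. \tag{3}
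$$
The noise covariance used in [1] omits the last term. For fixed $\eta$, this term is of the same order as the signal.

In the Gaussian model, $\delta\sim N(0,2\eta^2)$ and $\bar\varepsilon\sim N(0,\eta^2/2)$ are independent. Let $\varepsilon'$ be a copy of $\bar\varepsilon$ independent of everything else, and define $G_k$ by
$$
F_k=G_k+c_k\delta-2i\varepsilon'\sin\tfrac{\omega_k}2. \tag{4}
$$
The noise enters $G_k$ through the transform of the white noise $(\bar\varepsilon+\varepsilon',\varepsilon_1,\dots,\varepsilon_{N-1})$. Hence $\delta,G_0,\dots,G_{N/2}$ are independent centred Gaussian variables, with $\mathrm E|G_k|^2=s_k$. Here $G_0$ is real, $G_{N/2}$ is imaginary, and the other $G_k$ are circularly symmetric.

The **Rice model** is obtained by replacing $I_k$ with $|G_k+c_k\delta|^2$ for $0\le k\le N/2$.

**Lemma 1 (The Law of the Periodogram).** *Let $P$ and $P^R$ be the laws of $(\delta,I_0,\dots,I_{N/2})$ in the Gaussian and Rice models. For all $V,\eta>0$,*
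$$
\int\Big(\frac{dP}{dP^R}-1\Big)^2dP^R\le\frac1{2N}.
$$

*Proof.* Condition on $\delta$. The vector $(F_k-c_k\delta)$ is independent of $\varepsilon'$, so its covariance can be read from (4). Its real and imaginary parts are independent, and its real part is that of $(G_k)$.

Divide its imaginary coordinates, $1\le k\le N/2$, by the standard deviations of $\operatorname{Im}G_k$. They then have law $N(0,\mathrm{Id}-bb^\top)$, where
$$
b_k^2=\frac{2\eta^2\sin^2(\omega_k/2)}{\operatorname{var}\operatorname{Im}G_k}\le\frac1N,\qquad |b|^2\le\frac12.
$$
Multiplying these coordinates by independent random signs does not change the periodogram. It therefore suffices to compare the resulting mixture with $N(0,\mathrm{Id})$, which we do by the standard second moment calculation (see, for example, [15]).

Let $b'$ be $b$ with independent random signs. Gaussian integration shows that the second moment of the likelihood ratio is
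$$
\mathrm E\big(1-\langle b,b'\rangle^2\big)^{-1/2}\le1+\mathrm E\langle b,b'\rangle^2=1+\sum_kb_k^4\le1+\frac1{2N}.\qquad\blacksquare
$$

### B. The Multiscale Estimator

In our normalization, the multiscale energy log-likelihood of [1] is
$$
l(v,\tau)=-\sum_{0<k<N/2}\Big\{\log(v+\tau\lambda_k)+\frac{I_k}{v+\tau\lambda_k}\Big\}.
$$
Let $(\hat v,\hat\tau)$ maximize it over a rectangle $[v_0,v_1]\times[\tau_0,\tau_1]\subset(0,\infty)^2$ whose interior contains $(V,\eta^2)$. The estimated multiscale ratio is $\widehat L_k=\hat v/(\hat v+\hat\tau\lambda_k)$. The two estimators of [1] are
$$
\widehat V^{(w)}=\hat v,\qquad \widehat V^{(m_1)}=\frac1N\sum_{k=0}^{N-1}\widehat L_kI_k.
$$

**Theorem 1 (The Limit of the Multiscale Estimator).** *In the Gaussian model with $\eta$ fixed, both $\widehat V^{(w)}$ and $\widehat V^{(m_1)}$ equal $\min(V+\delta^2,v_1)+o_P(1)$.*

*Proof.* See Appendix A.

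Thus the consistency asserted in Theorems 1 and 2 of [1] fails for fixed noise. The limiting error is random, so subtracting the expected leakage $2\eta^2$ does not repair it.

### C. Estimation of the Leakage

If $c_k$ is replaced by one, the Rice model gives
$$
\mathrm E(I_k-n_k\mid\delta)=V+\delta^2,\qquad \mathrm E(I_k^2-4n_kI_k+2n_k^2\mid\delta)=2(V+\delta^2)^2-\delta^4.
$$
This suggests the following estimator.

**Definition (The Leakage-Corrected Estimator).** For weights $w_k\ge0$ with sum one, let
$$
\widehat U=\sum_kw_k(I_k-n_k),\qquad \widehat\beta=2\widehat U^2-\sum_kw_k(I_k^2-4n_kI_k+2n_k^2),\qquad \widehat V^{(c)}=\widehat U-\sqrt{\widehat\beta_+}. \tag{5}
$$

The noise spectrum can also be estimated from the periodogram. Given an upper bound $q$ on the order of the noise, set
$$
\widehat n_k=-4\sum_{l=1}^{q+1}\widehat R_l\sin^2\frac{l\omega_k}2,\qquad \widehat R_l=\frac1N\sum_{j=0}^{N-1}I_j\cos(l\omega_j).
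$$

**Theorem 2 (The Leakage-Corrected Estimator of the Integrated Volatility).** *Consider the Itô model with $\eta$ fixed. In (5), use equal weights on $1\le k\le\sqrt N$ and replace $n_k$ by $\widehat n_k$. Then $\mathrm E(\widehat V^{(c)}-V)^2=O(N^{-1/4})$. If $\zeta_0$ has a bounded density, then*
$$
\mathrm E(\widehat V^{(c)}-V)^2=O(N^{-5/16}),\qquad \widehat V^{(c)}-V=O_P(N^{-1/4}).
$$

*Proof.* See Appendix B.

The theorem allows leverage and requires no smoothness of the volatility. The typical error has the usual order $N^{-1/4}$, while the mean square error is governed by the rare samples with small $\delta$. We show next that no estimator avoids this.

### D. The Minimax Risk

In the Gaussian model with $\eta$ known, define
$$
\mathcal R_N=\inf_{\widehat V}\ \sup_{0<V\le1}\mathrm E_V(\widehat V-V)^2,
$$
where the infimum is over all measurable functions of $(I_0,\dots,I_{N-1})$. The upper limit $1$ is only a choice of units. Let $\xi\sim N(0,1)$ be independent of $\delta\sim N(0,2\eta^2)$, and put
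$$
\gamma=\sqrt{256h/5},\qquad M=\mathrm E\operatorname{var}\big(\delta^2\mid\delta^4+\gamma\xi\big).
$$
The substitution $\delta=\gamma^{1/4}y$ gives
$$
M=\frac{\gamma^{5/4}}{2\sqrt\pi\,\eta}\,\kappa\Big(\frac{\gamma^{1/4}}\eta\Big),\qquad \kappa(a)=\inf_\psi\int_{\mathbb R}\mathrm E\{\psi(y^4+\xi)-y^2\}^2e^{-a^2y^2/4}\,dy. \tag{6}
$$

**Theorem 3 (The Exact Risk of the Periodogram).** *For every sequence of noise levels satisfying (2),*
$$
\mathcal R_N\sim8h\,(1+\mathbf 1_{\{\eta>1\}})+M. \tag{7}
$$
*In particular, for fixed $\eta$,*
$$
\mathcal R_N\sim C_*\,\eta^{-3/8}N^{-5/16},\qquad C_*=\frac{16\,\kappa(0)}{5^{5/8}\sqrt\pi}\in(0,\infty).
$$

*Proof.* See Appendix C.

The exponent $5/16$ in Theorem 2 is therefore optimal. The lower bound covers every choice of multiscale ratio computed from the periodogram, as well as the untapered debiased Whittle estimator based on these increments.

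## III. Examples

### A. The Brownian Process at Different Noise Levels

With the full data, the discrete sine transform of $\sqrt N\Delta Y$ has independent centred Gaussian coordinates, with variances $V+4N\eta^2\sin^2(\pi k/(2N+2))$ for $1\le k\le N$. The Fisher information is asymptotic to $(8hV^{3/2})^{-1}$. The van Trees inequality and a weighted sum of squares then show that the minimax risk is asymptotic to $8h$.

We call $\lim8h/\mathcal R_N$ the efficiency of the periodogram. Theorem 3, (6) and Lemma 3 below give four regimes.

| Noise level | Asymptotic value of $\mathcal R_N$ | Efficiency |
|---|---|---|
| $N^{-1/2}\ll\eta\ll N^{-1/6}$ | $8\eta N^{-1/2}$ | $1$ |
| $N^{-1/6}\ll\eta\ll N^{-1/14}$ | $8\eta^4$ | $0$ |
| $N^{-1/14}\ll\eta\ll N^{3/22}$ | $C_*\eta^{-3/8}N^{-5/16}$ | $0$ |
| $N^{3/22}\ll\eta\ll N^{1/2}$ | $16\eta N^{-1/2}$ | $1/2$ |

In the first regime the leakage is negligible. In the second it dominates the error but cannot be detected, so one can only subtract its mean. In the third, *more noise lowers the risk*, because it makes small values of $\delta$ rarer. In the fourth, $|F_k|\approx|\delta|\pm\operatorname{Re}G_k$ at the informative frequencies, so the periodogram retains one of the two real coordinates of each $G_k$.

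### B. The Heston Model

The Heston variance process, started from a fixed value, has bounded moments of every order on $[0,1]$. Theorem 2 therefore applies.

The main simulation in [1] has $N=23{,}400$, $V\approx1.6\times10^{-4}$ and noise variance $2.5\times10^{-7}$. In units where $V=1$, this gives $\eta\approx0.04$, and the ratio of the two terms in (7) is about $\eta^3\sqrt N\approx0.01$. This suggests why the inconsistency was not visible there.

At a fixed sampling interval, the ratio is inversely proportional to the length of the record. It reaches one at about four minutes. These figures evaluate the asymptotic formula for constant volatility and are not simulation results.

## IV. Conclusions

The periodogram of noisy increments determines the integrated volatility, but recovering it requires more than fitting the mean of the ordinates. A fourth moment correction restores consistency and attains the best possible mean square rate. In the Gaussian model we have found the exact price of discarding the phases for all noise levels satisfying (2).

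Our lower bound concerns the untapered periodogram at the Fourier frequencies. The following problems remain open.

- Find the risk when the periodogram is available on a finer grid of frequencies.
- Find the exact constants under time-varying volatility.
- Determine the optimal rate for discrete noise, where $\delta=0$ has positive probability.

## Appendix A. Proof of Theorem 1

By Lemma 1 we may work in the Rice model. Fix $\delta$ and put $U=V+\delta^2$. The $I_k$ with $0<k<N/2$ are independent, with
$$
\mathrm EI_k=U+\Big(\eta^2-\frac{\delta^2}{4N}\Big)\lambda_k,\qquad \operatorname{var}I_k\le(\mathrm EI_k)^2.
$$
On this range $16k^2/N\le\lambda_k\le4\pi^2k^2/N$. Chebyshev's inequality and dominated convergence give the following limits in probability:
$$
\frac2N\sum_k\frac{I_k}{v+\tau\lambda_k}\to\frac{\eta^2}\tau,\qquad \frac2N\sum_k\log\frac{v+\tau\lambda_k}{\lambda_k}\to\log\tau, \tag{A-1}
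$$
$$
\frac{\partial_vl(v,\tau)}{\sqrt N}\to\int_0^\infty\frac{U-v+4\pi^2(\eta^2-\tau)t^2}{(v+4\pi^2\tau t^2)^2}\,dt. \tag{A-2}
$$
The gradients of the left sides are bounded on the rectangle by random variables with bounded expectations. The convergence is therefore uniform.

The function $\log\tau+\eta^2/\tau$ has its unique minimum at $\eta^2$, so (A-1) gives $\hat\tau\to\eta^2$. At $\tau=\eta^2$, the limit in (A-2) is $(U-v)/(8\eta v^{3/2})$, which is positive for $v<U$ and negative for $v>U$. Hence $\hat v\to\min(U,v_1)$. Finally, the first limit in (A-1) gives $\widehat V^{(m_1)}/\hat v\to1$. ∎

## Appendix B. Proof of Theorem 2

We work under (2), so that the bounds also apply in Appendix C. Let the weights vanish outside $1\le k\le K/h$ and satisfy $w_k\le Ch$, where $K$ and $C$ are fixed. On this range $n_k$ is bounded, and $k<N/2$ for large $N$.

Call the $\zeta_j$ with $-q\le j\le0$ or $N-q\le j\le N$ the *edge innovations*. They determine $\delta$. Let $\|\cdot\|_r$ be the $L^r$ norm conditional on them, and let $\Lambda$ denote a fixed power of one plus the sum of their moduli. We write $Z=O_*(x)$ if $\|Z\|_r\le C_r\Lambda x$ for every $r$.

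Put $g_k=F_k-\delta$ and
$$
\begin{aligned}
A_1&=\sum w_k\operatorname{Re}g_k, & A_2&=\sum w_k(|g_k|^2-s_k),\\
A_3&=\sum w_k(|g_k|^2-2s_k)\operatorname{Re}g_k, & A_4&=\sum w_k(|g_k|^4-4s_k|g_k|^2+2s_k^2),\\
A_5&=\sum w_k\{2(\operatorname{Re}g_k)^2-s_k\}.
\end{aligned}
$$

**Lemma 2 (Moment Bounds).** *Each $A_i$ is $O_*(\sqrt h)$. For fixed $\eta$, this remains true when $s_k$ is replaced by $V+\widehat n_k$.*

*Proof.* Call an array $(z_k)$ *small* if $z_k=O_*(1)$ uniformly in $k$ and $\sum w_k|z_k|^2=O_*(h)$. By the Cauchy–Schwarz and Hölder inequalities, adding a small array to an $O_*(1)$ argument of a polynomial changes the weighted average of the polynomial by $O_*(\sqrt h)$. Arrays that are uniformly $O_*(N^{-1/2})$ are small, by (2).

Define $d_j=\zeta_j/\sqrt N$ for $1\le j<N-q$, and $d_j=0$ for $N-q\le j\le N$. For $1\le j\le N$, define
$$
d_{N+j}=\int_{(j-1)/N}^{j/N}\sigma_t\,dB_t,\qquad e_{kj}=i\eta\sqrt{\lambda_k}\,\Theta_ke^{-i\omega_kj},\qquad e_{k,N+j}=e^{-i\omega_k(j-1/2)}.
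$$
The variables $d_1,\dots,d_{2N}$ are martingale differences, independent of the edge innovations, with $\|d_j\|_r\le C_rN^{-1/2}$. The vectors $e_k\in\mathbb C^{2N}$ are orthogonal and have bounded entries.

For predictable $S_j$ and $r\ge2$, the Burkholder, Minkowski and Hölder inequalities give
$$
\Big\|\sum_jS_jd_j\Big\|_r^2\le\frac{C_r}N\sum_j\|S_j\|_{2r}^2.
$$
By induction on $m$, for deterministic $f$,
$$
\Big\|\sum_{j_1,\dots,j_m\text{ distinct}}f(j_1,\dots,j_m)\,d_{j_1}\cdots d_{j_m}\Big\|_r\le C_{r,m}N^{-m/2}|f|_{\ell^2}. \tag{B-1}
$$
In particular, $W_k=\sum_je_{kj}d_j$ is $O_*(1)$. The following arrays are small.

1. **The remainder $g_k-W_k$.** By (3), it consists of the transform of the drift and terms in the edge innovations. By Parseval's identity, the drift transforms have total squared modulus at most $\int_0^1\mu_t^2dt$. The edge terms are $O_*(\eta\sin(\omega_k/2))=O_*(N^{-1/2})$.
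2. **The array $\sum_j|e_{kj}|^2d_j^2-s_k$.** Burkholder's inequality shows that $\sum_{j\le N}d_j^2-1$ and $\sum_{j>N}d_j^2-V$ are $O_*(N^{-1/2})$.
3. **The array $\sum_je_{kj}^2d_j^2$.** The frequencies $2\omega_k$ are distinct modulo $2\pi$. Parseval's identity, applied to each half of the index set, bounds the total squared modulus by $CN\sum_jd_j^4=O_*(1)$.
4. **The sums $\sum_j|d_j|^3$ and $\sum_jd_j^4$.** Both are $O_*(N^{-1/2})$.

Expand $W_k^p\overline W_k^{\,p'}$, and let $T_k^{pp'}$ be the sum of the terms with distinct indices. Inclusion–exclusion expresses $T_k^{pp'}$ as a sum over partitions of the $p+p'$ factors. Blocks of size three or more give small factors, by item 4. So do pairs of two unconjugated or two conjugated factors, by item 3. Each mixed pair gives $-s_k$ up to a small array, by item 2. Up to small arrays, therefore,
$$
T_k^{10}=g_k,\qquad T_k^{20}=g_k^2,\qquad T_k^{11}=|g_k|^2-s_k,
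$$
$$
T_k^{21}=g_k(|g_k|^2-2s_k),\qquad T_k^{22}=|g_k|^4-4s_k|g_k|^2+2s_k^2.
$$

Now apply (B-1) with $f=\sum_kw_k\,e_k^{\otimes p}\otimes\bar e_k^{\otimes p'}$. Orthogonality gives $|f|_{\ell^2}^2\le CN^{p+p'}\sum w_k^2\le CN^{p+p'}h$. Hence $\sum w_kT_k^{pp'}=O_*(\sqrt h)$. Since $2(\operatorname{Re}g)^2=|g|^2+\operatorname{Re}g^2$, this proves the first assertion.

For the second assertion, let $R_l$ be the autocovariance of $\Delta\varepsilon$. It vanishes for $|l|>q+1$ and sums to zero, so
$$
n_k=-4N\sum_{l=1}^{q+1}R_l\sin^2(l\omega_k/2).
$$
Also $\widehat R_l=\sum_j\Delta Y_j\Delta Y_{j+l}$, with indices taken modulo $N$. The pure noise part of this sum is $NR_l+O_*(\sqrt N)$, by finite-range dependence. The other parts are $O_*(\sqrt N)$, by Cauchy–Schwarz. Since $\omega_k^2=O(1/N)$, the array $\widehat n_k-n_k$ is $O_*(N^{-1/2})$, and so is small. ∎

We now bound the error of the estimator. Substituting $I_k=|g_k+\delta|^2$ in (5) gives the exact identities
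$$
\widehat U=V+\delta^2+D,\qquad \widehat\beta=(\delta^2+D)^2+Q, \tag{B-2}
$$
where
$$
D=2\delta A_1+A_2,\qquad Q=D^2-2\delta^2A_5-4\delta A_3-A_4.
$$
These identities hold equally with $\widehat n_k$ in place of $n_k$. They imply
$$
|\widehat V^{(c)}-V|\le\min\Big\{2|D|+|Q|^{1/2},\ \frac{5D^2+2|Q|}{\delta^2}\Big\}.
$$
The first bound follows from the Hölder continuity of the square root. For the second, if $|D|\le\delta^2/2$, the error is at most $|Q|/(\delta^2+D)$. Otherwise, multiply the first bound by $2|D|/\delta^2>1$.

By Lemma 2, $D=O_*(\sqrt h(1+|\delta|))$ and $Q=O_*(\sqrt h(1+\delta^2))$. Treating $|\delta|\le1$ and $|\delta|>1$ separately, we obtain
$$
\widehat V^{(c)}-V=O_*\big(\min\{h^{1/4},\ h^{1/2}(1+\delta^{-2})\}\big). \tag{B-3}
$$
This gives mean square error $O(h^{1/2})$. If $\zeta_0$ has a density, then $\delta\ne0$ almost surely, and (B-3) also gives the bound in probability.

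Suppose finally that the density is bounded. The event $|\delta|>1$ contributes $O(h)$ to the mean square error. On $|\delta|\le1$, the factor $\Lambda$ is bounded by a polynomial in the edge innovations other than $\zeta_N$. Given those innovations, $\delta$ has a uniformly bounded density. The contribution of this event is therefore at most
$$
C\int_{\mathbb R}\min(h^{1/2},hx^{-4})\,dx=O(h^{5/8})=O(N^{-5/16}).\qquad\blacksquare
$$

## Appendix C. Proof of Theorem 3

### C.1 Preliminaries

For $0<k<N/2$ we have $16(hk)^2\le n_k\le4\pi^2(hk)^2$, and $n_k\to4\pi^2t^2$ when $hk\to t$. Dominated convergence gives, for $U>0$,
$$
\sum_{0<k<N/2}\frac1{(U+n_k)^2}\sim\frac1{8hU^{3/2}},\qquad \frac14\sum_{0<k<N/2}\frac1{(U+n_k)^4}\sim\frac1{\gamma^2U^{7/2}}. \tag{C-1}
$$

**Lemma 3 (The Scalar Problem).** *The function $\kappa$ is finite, positive and continuous on $[0,\infty)$. The infimum in (6) may be restricted to $\psi(z)=\sqrt{z_+}+\phi(z)$ with $\phi$ continuous and compactly supported. If $\gamma^{1/4}/\eta\to\infty$, then $M\sim8\eta^4$.*

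*Proof.* We have
$$
\big|\sqrt{(y^4+\xi)_+}-y^2\big|\le\min(|\xi|^{1/2},|\xi|/y^2).
$$
For each $\psi$ in the stated class, the expectation in (6) is therefore $O(\min(1,y^{-4}))$. The integral is then finite and continuous in $a$.

The excess of this integral over $\kappa(a)$ is the squared $L^2$ distance from $\psi$ to the posterior mean, under the marginal measure of $z=y^4+\xi$. That measure is locally finite, so continuous compactly supported functions are dense in its $L^2$ space. This justifies the restriction on $\psi$ and shows that $\kappa$ is upper semicontinuous.

With $\varphi$ the standard normal density,
$$
\kappa(a)=\int\inf_x\int(x-y^2)^2\varphi(z-y^4)e^{-a^2y^2/4}\,dy\,dz.
$$
The inner infimum is positive and continuous in $a$. This gives positivity and, by Fatou's lemma, lower semicontinuity.

Finally, $M/\eta^4=\mathrm E\operatorname{var}(y^2\mid\eta^4\gamma^{-1}y^4+\xi)$ with $y\sim N(0,2)$. This is at most $\operatorname{var}y^2=8$. The same use of Fatou's lemma shows that its lower limit is at least $8$ when $\eta^4/\gamma\to0$. ∎

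It suffices to prove (7) along subsequences of the following two kinds.

- **Case A:** $\gamma^{1/4}/\eta\to\infty$. Then $\eta\to0$, and the claim is $\mathcal R_N\sim8h+8\eta^4$. We may assume that $\eta^4/h$ converges in $[0,\infty]$.
- **Case B:** $\gamma^{1/4}/\eta\to a<\infty$. Then $M\asymp h^{5/8}/\eta$. We may assume either that $\eta\to\infty$, or that $\eta$ is bounded, in which case $h=o(M)$. In both situations the claim is $\mathcal R_N\sim16h+M$.

### C.2 The Local Experiment

Let $P_{V,\delta}$ be the law of the periodogram in the Rice model, given $\delta$.

**Lemma 4 (Local Asymptotic Normality).** *Fix $U\in(0,1]$. There are statistics $(\Xi_1,\Xi_2)$, asymptotically standard bivariate normal under $P_{U,0}$, with the following property. If $\delta_N=O(\eta)$ and*
$$
\frac{V_N+\delta_N^2-U}{(8hU^{3/2})^{1/2}}\to u,\qquad \frac{\delta_N^4}{\gamma U^{7/4}}\to t,
$$
*then, under $P_{U,0}$,*
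$$
\log\frac{dP_{V_N,\delta_N}}{dP_{U,0}}=u\Xi_1+t\Xi_2-\frac{u^2+t^2}2+o_P(1).
$$

*Proof.* Let $\mathcal L_n$ be the Laguerre polynomials, which form an orthonormal basis for the unit exponential law. Let $Z=|G+\sqrt x|^2$, where $G$ is circular Gaussian with variance $s<2$. The density of $Z$ relative to the unit exponential law is square integrable.

Combining the Laguerre generating function with the Laplace transform $\mathrm Ee^{-pZ}=(1+ps)^{-1}e^{-px/(1+ps)}$ gives
$$
\mathrm E\mathcal L_n(Z)=\sum_{j=0}^n\binom nj(1-s)^{n-j}\frac{(-x)^j}{j!}.
$$
Put $\alpha=s+x-1$. The coefficients for $n=1$ and $n=2$ are $-\alpha$ and $\alpha^2-x^2/2$. The $n$th has modulus at most $(|\alpha|+2x)^n$. For small $\alpha$ and $x$, the relative density is thus
$$
1-\alpha\mathcal L_1-\tfrac12x^2\mathcal L_2+O_{L^2}(\alpha^2+x^3).
$$

Apply this to $Z_k=I_k/m_k$, where $m_k=U+n_k$ and $0<k<N/2$. Write $d=V_N+\delta_N^2-U$. Since $\delta_N^2\sin^2(\omega_k/2)/m_k\le\delta_N^2/(4N\eta^2)=O(1/N)$, the parameters are
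$$
\alpha_k=d/m_k+O(1/N),\qquad x_k=\delta_N^2/m_k+O(1/N).
$$
The likelihood ratio of the $k$th ordinate is therefore $1+f_k+r_k$, where
$$
f_k=-\frac d{m_k}\mathcal L_1(Z_k)-\frac{\delta_N^4}{2m_k^2}\mathcal L_2(Z_k),\qquad \mathrm Er_k=0,\qquad \|r_k\|_{L^2}\le C\Big(\frac1N+\frac{h^{3/4}}{m_k^2}\Big).
$$
By (C-1), $\sum\mathrm Er_k^2\to0$, $\sum\mathrm Ef_k^2\to u^2+t^2$ and $\sum\mathrm Ef_k^4\to0$.

Let $\Xi_1$ and $\Xi_2$ be the standardized versions of $-\sum\mathcal L_1(Z_k)/m_k$ and $-\sum\mathcal L_2(Z_k)/m_k^2$. Lyapunov's theorem and a second order expansion of the logarithm give the result. The ordinates $k=0$ and $k=N/2$ do not contribute, because their likelihood ratios tend to one. ∎

We use a standard consequence of Lemma 4 and Le Cam's third lemma [16, Theorem 6.6 and the proof of Theorem 7.10]. Given statistics $T_N$, every subsequence has a further subsequence along which $T_N$ converges in law to $T(u+\xi_1,t+\xi_2)$ under all the sequences of Lemma 4. Here $\xi_1,\xi_2$ are independent standard normal variables, and $T$ is a single randomized rule with values in $[-\infty,\infty]$. By lower semicontinuity, the lower limits of the quadratic risks of $T_N$ are at least the risks of $T$.

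### C.3 The Lower Bound

We may assume that estimators take values in $[0,1]$. If such an estimator has risk $R$ in the Rice model, then Lemma 1 and Cauchy–Schwarz show that its true risk is at least $R-\sqrt{R/(2N)}$. Since $Nh\to\infty$, it suffices to prove the lower bound in the Rice model.

Fix $\epsilon\in(0,1)$. Give $V$ a smooth prior density $p$ with finite Fisher information and compact support in $(1-\epsilon,1)$. We split the Bayes risk of an arbitrary estimator into the contributions $\mathcal B_0$ from $|\delta|\le1$ and $\mathcal B_1$ from $|\delta|>1$.

*Small leakage.* Let $\rho=\eta$ in Case A and $\rho=\gamma^{1/4}$ in Case B, so that $\rho\to0$. Substitute $\delta=\rho y$ and $V=U-\rho^2y^2$, and put $T_{N,U}=(U-\widehat V)/\rho^2$. Then
$$
\mathcal B_0=\frac{\rho^5}{2\sqrt\pi\,\eta}\int\!\!\int_{|\rho y|\le1}p(U-\rho^2y^2)\,e^{-\rho^2y^2/(4\eta^2)}\,\mathrm E_{U-\rho^2y^2,\,\rho y}(T_{N,U}-y^2)^2\,dy\,dU.
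$$
For each fixed $U$, we apply Section C.2 with $u=0$ and Fatou's lemma in $y$. We then apply Fatou's lemma in $U$.

In Case A we have $t=0$, so the limiting observation does not depend on $y$. This gives
$$
\mathcal B_0\ge(1-o(1))\,8\eta^4. \tag{C-2}
$$

In Case B the limiting observation is $U^{-7/4}y^4+\xi_2$. Rescaling $y$ bounds the lower limit of the inner integral from below by $p(U)U^{35/16}\kappa(aU^{7/16})$. Since $\kappa$ is nonincreasing and continuous,
$$
\mathcal B_0\ge(1-o(1))(1-\epsilon)^{35/16}M. \tag{C-3}
$$

*Large leakage.* Suppose that $\eta\to\infty$. Let $g$ be a standard circular Gaussian variable, let $\nu>0$, and write $g+\nu=Se^{i\vartheta}$. Given $\delta$, the Fisher information about $V$ in $I_k$, for $0<k<N/2$, is $s_k^{-2}\iota(|\delta|c_k/\sqrt{s_k})$, where
$$
\iota(\nu)=\mathrm E\big[\{\mathrm E(|g|^2-1\mid S)\}^2\big]\le1.
$$
Given $S$, the phase has density proportional to $e^{2S\nu\cos\vartheta}$. Integration by parts gives $\mathrm E(\sin^2\vartheta\mid S)=\mathrm E(\cos\vartheta\mid S)/(2S\nu)$, and hence
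$$
\mathrm E\{(\operatorname{Im}g)^2-\tfrac12\mid S\}=\frac{\mathrm E(\operatorname{Re}g\mid S)}{2\nu}.
$$
Both $(\operatorname{Re}g)^2-\frac12$ and $\operatorname{Re}g$ have variance $\frac12$. It follows that $\iota(\nu)\le\frac12(1+\frac1{2\nu})^2$.

Take $\delta=\eta y$ with $y\ne0$ fixed. The ordinates $k=0$ and $k=N/2$ carry bounded information. By (C-1) and dominated convergence, the total information $\mathcal I_N(V,\delta)$ satisfies
$$
\limsup\ h\int\mathcal I_N(V,\delta)\,p(V)\,dV\le\tfrac1{16}(1-\epsilon)^{-3/2}.
$$
The van Trees inequality [17] states that the Bayes risk given $\delta$ is at least $(\int\mathcal I_Np+\int p'^2/p)^{-1}$. Fatou's lemma in $y$ now gives
$$
\mathcal B_1\ge(1-o(1))(1-\epsilon)^{3/2}\,16h. \tag{C-4}
$$

Letting $\epsilon\to0$ in (C-3) and (C-4) proves the lower bound in Case B. Inequality (C-2) proves it in Case A when $\eta^4/h\to\infty$.

*The remaining case.* Suppose that $\eta^2/\sqrt{8h}\to\ell<\infty$. Apply Section C.2 with $U=1$, $\delta_N=\eta y$ and $V_N=1+z\sqrt{8h}$, where $z\le0$. Then $u=z+\ell y^2$ and $t=0$. By Fatou's lemma,
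$$
\liminf\frac{\mathcal R_N}{8h}\ge\inf_T\sup_{z\le0}\mathrm E\{T(z+\ell y^2+\xi_1)-z\}^2,\qquad y\sim N(0,2).
$$
For one observation from a location family with finite variance, the Bayes risks under uniform priors on intervals of growing length converge to that variance [18, Theorem 5.3.5 and its proof]. The intervals can be placed in $(-\infty,0]$. The right side is therefore at least $1+8\ell^2$, which gives the lower bound $8h+8\eta^4$.

### C.4 The Upper Bound

Fix $K$, and let $\epsilon_K$ denote nonnegative constants that tend to zero as $K\to\infty$. We use the two sets of weights
$$
w_k^{(2)}\propto(1+n_k)^{-2},\qquad w_k^{(4)}\propto(1+n_k)^{-4},\qquad 1\le k\le K/h.
$$
It suffices to bound the risk along an arbitrary convergent sequence $V=V_N\in(0,1]$. The bounds of Appendix B are uniform in $V\le1$. After integrating out $\bar\varepsilon$, they hold conditionally on $\delta$, with $\Lambda$ a power of $1+|\delta|/\eta$.

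By (4),
$$
|g_k-G_k|\le CN^{-1/2}(|\delta|+|\varepsilon'|)/\eta.
$$
We may therefore replace $g_k$ by $G_k$ in each $A_i$ at a cost of $o(\sqrt h)$ in every $L^r$. This holds unconditionally, and also given $\delta$ when $\delta=O(\eta)$. After the replacement, the $A_i$ are independent of $\delta$ and are sums of independent centred variables.

For the weights $w^{(2)}$, (C-1) gives
$$
\operatorname{var}A_2=\tfrac12\operatorname{var}A_5=\sum w_k^2s_k^2\le8h(1+\epsilon_K+o(1)). \tag{C-5}
$$
For the weights $w^{(4)}$, it gives
$$
\operatorname{var}A_4=\Gamma(V)^2:=4\sum w_k^2(V+n_k)^4,\qquad \Gamma:=\Gamma(1)=\gamma(1+\epsilon_K+o(1)).
$$

*Case A.* Use the estimator $\widehat U-2\eta^2$ with the weights $w^{(2)}$. Its error is $(\delta^2-2\eta^2)+A_2+2\delta A_1$. The last term is $o(\sqrt h)$ in $L^2$, because $\eta\to0$. By (C-5), the risk is at most $(8\eta^4+8h)(1+\epsilon_K+o(1))$.

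*Case B.* By Lemma 3, choose $\psi(z)=\sqrt{z_+}+\phi(z)$ whose integral in (6) is at most $\kappa(a)+1/K$. Compute $\widehat U$ and $\widehat\beta$ with the weights $w^{(4)}$. Let $\widetilde V$ be the point of $[0,1]$ nearest to $\widehat U$, and put
$$
\widetilde\beta=\widehat\beta+\{\Gamma^2-\Gamma(\widetilde V)^2\}^{1/2}\xi',
$$
where $\xi'$ is an independent standard normal variable. This randomization makes the limiting variance of $\widetilde\beta$ independent of $V$. By Jensen's inequality, it can be averaged out of the final estimator without increasing the risk. Define
$$
\widehat V=\begin{cases}\widehat U-\Gamma^{1/2}\psi(\widetilde\beta/\Gamma),&\text{if }\widehat U\le2,\\ \widehat V^{(c)}\text{ computed with the weights }w^{(2)},&\text{if }\widehat U>2.\end{cases}
$$

We first check that $\widehat V$ satisfies (B-3). The added noise is $O_*(\sqrt h)$ and can be absorbed into $Q$. It remains to consider $\Gamma^{1/2}\phi(\widetilde\beta/\Gamma)$, whose modulus is at most $Ch^{1/4}\mathbf 1\{|\widetilde\beta|\le C\sqrt h\}$. This already satisfies (B-3) when $\delta^4\le2C\sqrt h$. Otherwise, (B-2) bounds the indicator by
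$$
2|\widetilde\beta-\delta^4|/\delta^4=O_*\big(\sqrt h\,(1+\delta^{-4})\big),
$$
and (B-3) follows because $h^{1/4}=O(\delta^2)$. Both branches therefore satisfy (B-3), and so does $\widehat V$.

Now take $\delta=\Gamma^{1/4}y$ with $y$ fixed. The first branch is selected with probability tending to one. By (B-2), Lemma 2 and Lyapunov's theorem,
$$
\frac{\widehat U-V}{\Gamma^{1/2}}\to y^2\ \text{ in probability},\qquad \frac{\widetilde\beta}\Gamma\to y^4+\xi\ \text{ in law}.
$$
Thus $(\widehat V-V)/\Gamma^{1/2}$ converges in law to $y^2-\psi(y^4+\xi)$. The bound (B-3) gives uniform integrability of the squares. It also gives the dominating function $C\min(1,y^{-4})$, since $\Lambda^2e^{-\delta^2/(4\eta^2)}$ is bounded. As $\lim\Gamma^{1/4}/\eta\ge a$, the event $|\delta|\le1$ contributes at most
$$
\frac{\Gamma^{5/4}}{2\sqrt\pi\,\eta}\Big\{\kappa(a)+\frac1K+o(1)\Big\}=M(1+\epsilon_K+o(1))
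$$
to the risk.

By (B-3), the variable $h^{-1/2}(\widehat V-V)\mathbf 1\{|\delta|>1\}$ is bounded in $L^4$. If $\eta$ is bounded, the event $|\delta|>1$ therefore contributes $O(h)=o(M)$.

If $\eta\to\infty$, then $|\delta|\to\infty$ in probability, and the second branch is selected with probability tending to one. Expanding the square root in (B-2) gives
$$
\widehat V-V=-\frac Q{2\delta^2}(1+o_P(1))=A_5+o_P(\sqrt h).
$$
By (C-5) and the $L^4$ bound, the event $|\delta|>1$ contributes at most $16h(1+\epsilon_K+o(1))$.

Letting $N\to\infty$ and then $K\to\infty$ gives upper bounds that match those of Section C.3 in both cases. This proves (7). The formula for fixed $\eta$ follows from (6) and the continuity of $\kappa$ at zero. ∎
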